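# Bandits with Side Observations: Optimal Bounded Regret up to Additive Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic multi-armed bandits in which, at each stage and with probability $\epsilon$, the agent may observe one more arm at no cost. Let $L=\log(e/\epsilon)$. We give an algorithm that knows neither $\epsilon$ nor the horizon, and whose regret never exceeds
$$\sum_i \frac{2L-\log L+C}{\Delta_i}+C\sum_i\Delta_i ,$$
where $C$ is universal. This removes the multiplicative loss, the positive $\log\log$ terms and the logarithmic dependence on the gaps and on the number of arms from the bound of Degenne, Garcelon and Perchet.

We also show that only the value of $C$ can be improved in a guarantee that holds for every number of arms. For a bounded number of arms and known $\epsilon$, the optimal numerator is $2L-3\log L+O(1)$.

## 1 INTRODUCTION

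In a multi-armed bandit problem, an agent repeatedly pulls one of $K$ arms and sees the reward of that arm only. Her regret is the expected reward she loses by not always pulling the best arm. Since information has to be paid for, the regret of good algorithms grows logarithmically with time. For unit-variance Gaussian arms with gaps $\Delta_i$, its asymptotic value is $\sum_i 2\log(T)/\Delta_i$ [Lai and Robbins, 1985].

Some information often comes for free: a network can be probed when it is idle, and a small share of a website's traffic can be reserved for tests. Degenne, Garcelon and Perchet [2018] model this by granting an extra observation with probability $\epsilon$ at each stage. They show that the regret then stays bounded. Their main result (Theorem 4 of their paper) concerns an agent who chooses the arm to observe, with rewards in $[0,1]$:
$$
\mathbb E R_T\le \sum_{i\ge2}\frac{4C_\eta}{\Delta_i}\max\Big\{\log\frac1\epsilon,\log\sqrt{H_{i,\rho}}\Big\}+51K+O\Big(\sum_{i\ge2}\frac1{\Delta_i}\Big(\log\log\frac{H_{i,1}}\epsilon\Big)^2\Big). \tag{1}
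$$
Here $H_{i,\rho}\ge i/\Delta_i^2$, and $C_\eta$ is a constant inherited from Lattimore [2016].

This bound is not a bounded multiple of $\sum_i1/\Delta_i$, even for fixed $\epsilon$. With equal gaps, for instance, it contains the term $\frac K\Delta\log\frac{\sqrt K}{\Delta}$. We prove that a bounded multiple is achievable. We also find the best multiple valid for all $K$, up to an additive constant:
$$2\log(1/\epsilon)-\log\log(e/\epsilon)+O(1).$$

Section 2 describes the model. Section 3 contains the lower bounds. Section 4 presents the algorithms and our main result, Theorem 4. All proofs are in the appendix.

### 1.1 RELATED WORKS

The closest work is that of Degenne et al. [2018], and we know of no later improvement of (1). Their lower bounds have leading constant $1/2$ for a passive observer and $1$ for an active one. We show that the right constant is $2$.

Other models of additional information have been studied. Yun et al. [2018] give the agent a budget of extra observations and obtain asymptotic optimality as the horizon grows. Gur and Momeni [2018] allow general arrival processes that the agent does not control, and obtain rates up to multiplicative constants. Hou, Zhong and Tan [2026] place all free observations before the first pull.

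In decoupled bandits [Avner et al., 2012], a free observation is available at every stage. A time-independent regret of order $K/\Delta_{\min}$ is achievable there [Rouyer and Seldin, 2020]; see Jin et al. [2023], Jourdan et al. [2023] and Kim et al. [2025] for refinements and other algorithms. Running such an algorithm on our free observations multiplies its bound by $1/\epsilon$.

Negative $\log\log$ corrections are known for ordinary bandits, in asymptotic results for a fixed problem [Honda and Takemura, 2015; Garivier et al., 2019]. The coefficient $3/2$ in our passive confidence level already appears in the boundaries of Lai [1987]. Our upper bounds are non-asymptotic, and their constants are uniform over the gaps, $K$, $\epsilon$ and $T$. We credit the technical ideas we borrow where they are used.

## 2 MULTI-ARMED BANDITS, FREE OBSERVATIONS AND OPTIMALITY

### 2.1 THE MODEL

There are $K\ge2$ arms. A sample $X$ of arm $i$ has mean $\mu_i$ and is 1-sub-Gaussian, that is, $\mathbb E e^{\lambda(X-\mu_i)}\le e^{\lambda^2/2}$ for all real $\lambda$. The gap of arm $i$ is $\Delta_i=\max_j\mu_j-\mu_i$. The best arm is unique. Except in the constructions of Appendix A, we label the arms so that $\mu_1>\mu_2\ge\dots\ge\mu_K$.

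At each stage the agent pulls an arm and sees a sample of it. Then, with probability $\epsilon\in(0,1]$ and independently of the past, she gets a free sample of some arm.

- An *active* observer chooses that arm.
- For a *passive* observer, it is drawn independently from a fixed distribution $(p^{(1)},\dots,p^{(K)})$.

After $T$ stages, arm $i$ has been pulled $N_i(T)$ times and observed for free $F_i(T)$ times. As in the analysis of Degenne et al. [2018], its $O_i(T)=N_i(T)+F_i(T)$ observations are independent draws. The regret is $R_T=\sum_i\Delta_iN_i(T)$.

The letter $C$ denotes a universal constant, whose value may change from line to line.

### 2.2 THE COEFFICIENT OF AN ALGORITHM

We compare bounded-regret guarantees through the factor in front of $\sum_i1/\Delta_i$.

**Definition 1.** Fix $K$ and $\epsilon$. An algorithm has *coefficient* $c\ge0$ if there is a finite $C_0$ such that
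$$\sup_T\mathbb E R_T\le c\sum_{i:\Delta_i>0}\frac1{\Delta_i}+C_0$$
on every unit-variance Gaussian problem with means in $[0,1]$ and a unique best arm.

Both the algorithm and $C_0$ may depend on $K$ and $\epsilon$ in any way.

## 3 LOWER BOUNDS

We start with the leading constant on a fixed problem. Following Degenne et al. [2018], call an algorithm *sub-logarithmic* if
$$\mathbb ER_T\le \sum_{i:\Delta_i>0}\Big(\frac{B\log T}{\Delta_i}+B_0\Delta_i\Big)$$
for all $T$ and all unit-variance Gaussian problems with a unique best arm. The next lemma is a direct adaptation of the argument of Garivier et al. [2019].

**Lemma 1.** Fix a unit-variance Gaussian problem and constants $B,B_0$, and let $L=\log(e/\epsilon)$. As $\epsilon\to0$, every sub-logarithmic algorithm, active or passive, satisfies
$$\sup_T\mathbb ER_T\ge\sum_{i\ge2}\frac{2L-6\log L}{\Delta_i}-O(1).$$

Two more ingredients are needed to find the exact second term. First, we draw the gaps at random. The agent's samples then carry information about the gap as well as about the identity of the best arm, and this raises the bound by $\log L$.

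Second, an algorithm with a nearly optimal coefficient spends almost all of its allowed regret on exploration, in the alternative problem as well as in the original one. Little is left to pay for errors. We express this as a recursion along a chain of problems.

### 3.1 PASSIVE OBSERVER

**Theorem 1.** Let $q\in(0,1]$ and $L=\log(e/q)$. Suppose that two given arms each satisfy $\mathbb EF_i(T)\le qT$, for all $T$ and all problems. Then any coefficient $c$ of the algorithm satisfies
$$c\ge 2L-3\log L-C.$$

For a passive observer with uniform distribution, the hypothesis holds with $q=\epsilon/K$. For any observer, it holds with $q=\epsilon$.

### 3.2 ACTIVE OBSERVER

An active observer can concentrate her free observations on the most plausible arms. The number of arms still affects the second-order term.

**Theorem 2.** Let $L=\log(e/\epsilon)$, and let $c$ be a coefficient of an active algorithm.

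1. If $K\ge L^3$, then $c\ge 2L-\log L-C$.
2. For every $K\ge2$,
$$c\ge 2L-3\log L+2\log\min\{K,L\}-2\log\log(eL)-C.$$

## 4 ALGORITHMS AND UPPER BOUNDS

Both of our algorithms use the same pulling rule. The rule receives the samples from all pulls, together with some of the free observations, which we call *forwarded*.

Let $G_i(t)$ be the number of observations of arm $i$ forwarded before stage $t$. The rule then holds $s_i(t)=N_i(t-1)+G_i(t)$ samples of arm $i$, with average $\hat\mu_i(t)$.

> **Algorithm 1: pulling rule with levels $\ell_t\ge1$.**
> Pull each arm once. At each stage $t>K$, pull an arm maximizing
> $$U_i(t)=\hat\mu_i(t)+\frac{\sqrt{(\ell_t+1)\big(2s_i(t)+G_i(t)+1\big)}}{s_i(t)} .$$

The bonus has the shape of a normal-mixture boundary [Robbins, 1970], with $G_i(t)$ in the role of the prior precision. Each forwarded sample makes the index of its arm more reliable, while supplying more information than this extra caution requires. As a result, the levels $\ell_t$ need not grow with time.

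**Lemma 2.** Suppose that the *schedule* $(\ell_t,G_1(t),\dots,G_K(t))_{t\ge1}$ is independent of the sequences of samples that the arms deliver to Algorithm 1. Let $\bar\ell=\max_{t\le T}\ell_t$ and $n_t=G_1(t)+1$. Then
$$\mathbb ER_T\le\sum_{i\ge2}\Big(\frac{2\,\mathbb E\bar\ell+C}{\Delta_i}+3\Delta_i\Big)+C\,\mathcal E,$$
where
$$\mathcal E=\mathbb E\sum_{t\ge1}\frac{e^{-\ell_t}}{\sqrt{\ell_tn_t}}\min\Big\{1,\frac1{\Delta_2^2\ell_t^2n_t}\Big\}.$$

The allocation of the forwarded observations enters this bound only through the number received by the *best* arm.

### 4.1 PASSIVE OBSERVER

**Theorem 3.** Suppose that $\epsilon p^{(i)}\ge q>0$ for all $i$, and let $L=\log(e/q)$. Run Algorithm 1 with the constant level $\ell_t=L-\frac32\log L+1$, forwarding every free observation. Then, for all $T$,
$$\mathbb ER_T\le\sum_{i\ge2}\frac{2L-3\log L+C}{\Delta_i}+3\sum_{i\ge2}\Delta_i .$$

For the uniform distribution, this matches Theorem 1 for all $K$ and $\epsilon$. Unlike the passive algorithm of Degenne et al. [2018], this one needs to know $q$.

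### 4.2 ACTIVE OBSERVER

Observing arms uniformly at random costs an additive term of order $\log K$ in the coefficient. By Lemma 2, we can avoid it with a procedure that observes the best arm often, without knowing which arm that is. We call this procedure the *scout*.

Let $V_j(r)$ be the number of times the scout selects arm $j$ in its first $r$ steps, and let $\tilde\mu_{j,s}$ be the average of its first $s$ samples of arm $j$. Let $\kappa_r$ be one plus the exponent of $2$ in $r$, so that $(\kappa_r)=(1,2,1,3,1,2,1,4,\dots)$.

> **Algorithm 2: scout.**
> In steps $1,\dots,K$, select each arm once. In step $r+1>K$, select the first arm maximizing
> $$\tilde\mu_{j,V_j(r)}+\frac{\kappa_{r+1}}{\sqrt{V_j(r)}} .$$

A varying confidence multiplier shared by all arms is used in RandUCB [Vaswani et al., 2020]. The sequence $(\kappa_r)$ is in the spirit of the restart schedule of Luby et al. [1993].

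> **Algorithm 3: active algorithm.**
> - Use free observations number $2r-1$ and $2r$ on the arm selected by the scout in step $r$. Give the first sample to the scout only, and forward the second to Algorithm 1 only.
> - Pull according to Algorithm 1 with
> $$\ell_t=L_t-\tfrac12\log L_t,\qquad L_t=\log\frac{e\,t}{M_t+1},$$
> where $M_t$ is the number of free observations received before stage $t$.

This algorithm has no tuning parameter and uses neither $\epsilon$ nor $T$.

**Theorem 4.** For every $K\ge 2$, $\epsilon\in(0,1]$ and $T\ge1$, and every 1-sub-Gaussian problem with a unique best arm, Algorithm 3 satisfies
$$\mathbb ER_T\le\sum_{i\ge2}\frac{2L-\log L+C}{\Delta_i}+C\sum_{i\ge2}\Delta_i,\qquad L=\log\big(e\min\{T,1/\epsilon\}\big).$$

To compare with (1), take rewards in $[0,1]$ and run the algorithm on the doubled rewards, which are 1-sub-Gaussian. Since $\Delta_i\le1/\Delta_i$, we get
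$$\sup_T\mathbb ER_T\le\sum_{i\ge2}\frac1{\Delta_i}\Big(\frac12\log\frac1\epsilon-\frac14\log\log\frac e\epsilon+C\Big).$$

Theorem 4 also shows that Algorithm 3 is sub-logarithmic with universal constants. By Lemma 1, its leading constant is optimal in that class on every Gaussian problem.

The proof rests on the following property of the scout. The bound contains neither a factor $\log K$ nor an iterated logarithm.

**Lemma 3.** For an integer $n\ge1$, let $I_n=\{r\ge K: n\le V_1(r)<2n\}$. Then
$$\mathbb E|I_n|\le C\Big(n+\sum_{j\ge2}\min\{n,\Delta_j^{-2}\}\Big).$$

#### 4.2.1 Influence of $K$ and $\epsilon$

An active observer who knows $\epsilon$ can either run Algorithm 3 or observe uniformly at random and apply Theorem 3. Let $L=\log(e/\epsilon)$ and $L'=\log(eK/\epsilon)$. Theorems 1 to 4 give the following values for the infimum of the achievable coefficients. All implicit constants are universal.

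| Observer | Optimal coefficient |
|---|---|
| Passive, uniform distribution | $2L'-3\log L'+O(1)$ |
| Active, $K\ge L^3$ | $2L-\log L+O(1)$ |
| Active, fixed $K$ | $2L-3\log L+O(\log K)$ |
| Active, any $K$ | $2L-3\log L+2\log\min\{K,L\}+O(1+\log\log(eL))$ |

Up to the last error term, choosing the observed arm improves the coefficient only when there are more than $\log(1/\epsilon)$ arms.

## 5 CONCLUSION

With free observations of frequency $\epsilon$, a regret of $(2\log\frac1\epsilon-\log\log\frac e\epsilon+O(1))\sum_i1/\Delta_i+O(\sum_i\Delta_i)$ is achievable at all times, without knowledge of $\epsilon$. No smaller coefficient is possible uniformly over the number of arms.

Two questions remain open. For intermediate $K$, our bounds differ by a term of order at most $\log\log\log(1/\epsilon)$. For bounded $K$, we reach the coefficient $2L-3\log L+O(1)$ only when $\epsilon$ is known, and we have not determined whether that knowledge is necessary.

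## A LOWER BOUND PROOFS

In this appendix all arms are unit-variance Gaussian. We view the samples of each arm as drawn in advance and revealed in order.

### A.1 Change of Measure

**Lemma 4.** Fix an arm $i$ and numbers $L\ge1$ and $x>0$. Draw the means of the other arms from any distribution, and let $m$ be their maximum. Under $P$, let $\mu_i=m-\Delta$, where $\Delta>0$ is independent of the other means. Under $Q$, let $\mu_i=m+x$.

Let $\tau$ be a bounded stopping time, and let $A$ be an event determined by the history up to $\tau$. Suppose that
$$P(A^c)\le e^{-L/2},\qquad Q(A)\le\delta,\qquad e^{-L}\le\delta\le e^{-L/2}.$$

1. If $\Delta$ is deterministic and $x=\Delta/L$, then
$$\mathbb E_P[\Delta^2O_i(\tau)]\ge2\log(1/\delta)-C.$$
2. If $0<a\le1/20$, $x\le2a/L$, and $\Delta$ has a density $p\le2/a$ supported in $[a,3a]$, then
$$\mathbb E_P[\Delta^2O_i(\tau)]\ge2\log(1/\delta)+\log L-C.$$

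The extra term in part 2 is the classical information cost of an unknown real parameter [Clarke and Barron, 1990].

*Proof.* Let $\mathcal H$ consist of the history up to $\tau$ and the means of the arms other than $i$. The usual decomposition of the divergence gives
$$\mathrm{KL}(P_{\mathcal H\mid\Delta},Q_{\mathcal H})=\tfrac12(\Delta+x)^2\,\mathbb E_P[O_i(\tau)\mid\Delta].$$
Averaging over $\Delta$ yields
$$\tfrac12\mathbb E_P[(\Delta+x)^2O_i(\tau)]=\mathrm{KL}(P_{\mathcal H},Q_{\mathcal H})+I(\Delta;\mathcal H), \tag{2}$$
where $I\ge0$ is the mutual information under $P$. By data processing,
$$\mathrm{KL}(P_{\mathcal H},Q_{\mathcal H})\ge P(A)\log(1/\delta)-\log2\ge\log(1/\delta)-2. \tag{3}$$

We now bound $I$ from below in part 2. Let $s_0=\lceil L/(200a^2)\rceil\le L/(100a^2)$ and $B=\{O_i(\tau)\ge s_0\}$.

The event $A\cap B^c$ depends on the samples of arm $i$ only through the first $s_0$. Given $\Delta$, the likelihood ratio of these samples has second moment $e^{s_0(\Delta+x)^2}$ under $Q$. This is at most $e^{L/4}$, because $\Delta+x\le5a$. The Cauchy–Schwarz inequality gives $P(A\cap B^c)\le(\delta e^{L/4})^{1/2}\le e^{-L/8}$. Hence $P(B^c)\le2e^{-L/8}$.

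For any conditional density $w$, we have $I(\Delta;\mathcal H)\ge\mathbb E_P\log\frac{w(\Delta\mid\mathcal H)}{p(\Delta)}$, since the difference is an expected divergence [Barber and Agakov, 2003]. Let $\bar X$ be the average of the first $s_0$ samples of arm $i$. On $B$, take $w$ to be the density of $\mathcal N(m-\bar X,1/s_0)$. On $B^c$, take $w=p$. Then
$$I(\Delta;\mathcal H)\ge\frac{P(B)}2\log\frac{a^2s_0}{8\pi}-\frac{s_0}2\mathbb E_P(\bar X-\mu_i)^2\ge\frac{P(B)}2\log\frac L{1600\pi}-\frac12\ge\frac12\log L-C. \tag{4}$$

In both parts, (2)–(4) give the claimed bound with $(\Delta+x)^2$ in place of $\Delta^2$. Call that bound $z$, so that $z\le3L$. We conclude using $\Delta+x\le(1+2/L)\Delta$ and $z(1+2/L)^{-2}\ge z-12$. ∎

*Proof of Lemma 1.* Fix $i\ge2$. Take $\tau=T=\lceil1/\epsilon\rceil$, $A=\{N_i(T)\le T/2\}$ and $x=\Delta_i/L$.

The expected regret is $O(L)$ under $P$, so $P(A^c)=O(\epsilon L)$. It is $O(L^2)$ under $Q$, where the event $A$ costs at least $xT/2$. Hence $Q(A)=O(\epsilon L^3)$.

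Part 1 of Lemma 4 gives $\Delta_i^2\,\mathbb EO_i(T)\ge2L-6\log L-O(1)$. Since $\mathbb EF_i(T)\le2$, summing over $i$ proves the lemma. ∎

In the next two proofs we may assume that $c\le2L$, as otherwise there is nothing to prove. Since $c\ge0$, we may also assume that $L$ exceeds a large universal constant. In particular, a quantity lying between $e^{-L}$ and $CL^5e^{-L}$ is then at most $e^{-L/2}$. This verifies the numerical conditions of Lemma 4 wherever we apply it.

### A.2 Passive Setting: Proof of Theorem 1

**A chain of priors.** Let $j_0,j_1,j_2,\dots$ alternate between the two given arms, and give every other arm mean $0$. Choose $0<a\le\min\{1/20,q/8\}$ such that $2a(C_0+2cK)\le1$. For $r\ge0$, set
$$a_r=aL^{-r},\qquad n_r=\Big\lceil\frac1{qL^2a_r^2}\Big\rceil,\qquad T_r=3n_{r+1}=3\Big\lceil\frac1{qa_r^2}\Big\rceil .$$

Under $P_r$, arm $j_r$ has mean $m$ and arm $j_{r+1}$ has mean $m-\Delta$. Here $m$ and $\Delta$ are independent, and uniform on $[1/2,3/4]$ and $[a_r,2a_r]$ respectively. By the choice of $a$, every such problem satisfies
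$$\sup_T\mathbb ER_T\le(c+1)/\Delta. \tag{5}$$

Let $\tau_r$ be the minimum of $T_r$ and the first stage at which the arms other than $j_r$ have been pulled $n_r$ times in total. Let $A_r$ be the event that they are pulled fewer than $n_r$ times in the first $T_r$ stages. All gaps are at least $a_r$, so (5) and Markov's inequality give
$$P_r(A_r^c)\le\frac{c+1}{a_r^2n_r}\le3qL^3.$$
Define
$$v_r=\mathbb E_{P_r}[\Delta^2N_{j_{r+1}}(\tau_r)],\qquad z_r=c+2-v_r .$$
By (5), $1\le z_r\le2L+2$.

**The error probability in the alternative.** Under $P_{r+1}$, arm $j_r$ has gap $\Delta\ge a_{r+1}$, and $N_{j_r}(\tau_{r+1})\le n_{r+1}$. On $A_r$ we have $N_{j_r}(T_{r+1})\ge T_r-n_r\ge2n_{r+1}$. Therefore
$$N_{j_r}(T_{r+1})\ge N_{j_r}(\tau_{r+1})+n_{r+1}\mathbf 1_{A_r}.$$
Multiplying by $\Delta^2$, taking expectations and using (5), we get $c+1\ge v_{r+1}+P_{r+1}(A_r)/(qL^2)$. So there is a value $x\in[a_{r+1},2a_{r+1}]$ such that
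$$P_{r+1}(A_r\mid\Delta=x)\le qL^2(z_{r+1}-1).$$

Let $Q$ give mean $m$ to arm $j_r$ and mean $m+x$ to arm $j_{r+1}$, with $m$ uniform on $[1/2,3/4]$. This prior differs from $P_{r+1}(\cdot\mid\Delta=x)$ only by a shift of $m$ by $x$. Their total variation distance is at most $4x\le q$, so $Q(A_r)\le qL^2z_{r+1}$.

**The recursion.** Apply part 2 of Lemma 4 to $P_r$ and $Q$, at scale $a_r$. The free observations contribute at most $4a_r^2qT_r\le24$ to $\mathbb E_{P_r}[\Delta^2O_{j_{r+1}}(\tau_r)]$. Hence
$$v_r\ge2L-3\log L-2\log z_{r+1}-C .$$
With $u=2L-3\log L-c$, this reads $z_r\le C-u+2\log z_{r+1}$ for all $r\ge0$. The supremum $z=\sup_rz_r$ is finite, so $u\le C+2\log z-z\le C$. ∎

### A.3 Active Setting: Proof of Theorem 2

**A family of priors.** Choose $0<a\le1/20$ with $C_0\le1/a$. Set $x=a/L$ and $T=\lceil K/(\epsilon a^2)\rceil$.

Let $J=(j_0,\dots,j_r)$ be a list of distinct arms, with $r\le L$. Under $P_J$, arm $j_k$ has mean $1/2+kx$. The means of the other arms are independent and uniform on $[1/2-2a,\,1/2-a]$.

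The best arm is $j_r$. All positive gaps lie in $[x,3a]$, and the gaps of the arms outside $J$ lie in $[a,3a]$. Let $A_J=\{N_{j_r}(T)\ge T/2\}$. Every problem in the support of $P_J$ satisfies
$$\mathbb ER_T\le\frac{3L^2K}a,\qquad \mathbb P(A_J^c)\le\frac{\mathbb ER_T}{xT/2}\le6\epsilon L^3,\qquad\sum_i\Delta_i\mathbb EF_i(T)\le3a\epsilon T\le\frac{6K}a. \tag{6}$$

**One step.** Suppose that $r+1\le\min\{L,K/2\}$. For $i\notin J$, let $h_r=\mathbb E_J[1/\Delta_i]$. Set $H_r=(K-r-1)h_r$, so that $K/(6a)\le H_r\le K/a$.

We claim that if $P_{(J,i)}(A_J)\le\delta\in[e^{-L},e^{-L/2}]$ for all $i\notin J$, then
$$\mathbb E_J\sum_{i\notin J}\Delta_iN_i(T)\ge H_r\big(2\log(1/\delta)+\log L-C\big). \tag{7}$$

Fix $i\notin J$, and let $P$ be $P_J$ reweighted by $1/(h_r\Delta_i)$. The gap $\Delta_i$ varies by a factor at most $2$, so its density under $P$ is at most $2/a$. Part 2 of Lemma 4, with $Q=P_{(J,i)}$ and $\tau=T$, gives
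$$\mathbb E_J[\Delta_iO_i(T)]=h_r\,\mathbb E_P[\Delta_i^2O_i(T)]\ge h_r\big(2\log(1/\delta)+\log L-C\big).$$
Sum over $i\notin J$ and subtract the free observations, which contribute at most $6K/a\le36H_r$ by (6). This proves (7).

**Proof of part 1.** Let $K\ge L^3$ and $R=\lfloor L\rfloor$. For $r\le R$, define
$$\rho_J=\frac aK\,\mathbb E_J\sum_{i\in J}\Delta_iN_i(T),\qquad z_r=\max\Big\{1,\max_{|J|=r+1}\rho_J\Big\}.$$
By (6), $z_r\le3L^2$.

Let $r<R$ and $|J|=r+1$. Under $P_{(J,i)}$, arm $j_r$ belongs to the list and has gap $x$. Thus
$$P_{(J,i)}(A_J)\le\frac{z_{r+1}K/a}{xT/2}\le2\epsilon Lz_{r+1}.$$
On the other hand, Definition 1 gives
$$\mathbb E_JR_T\le cH_r+\frac{cr}x+C_0\le cH_r+\frac{2L^3+1}a\le cH_r+\frac{3K}a .$$
Subtract (7), applied with $\delta=2\epsilon Lz_{r+1}$. For a universal constant $C_1$ and $u=2L-\log L-C_1-c$, we obtain
$$\rho_J\le3+\frac{aH_r}K\,(2\log z_{r+1}-u). \tag{8}$$

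If $u\le0$ we are done. Otherwise (8) gives $z_r\le3+2\log z_{r+1}\le4+z_{r+1}/2$ for all $r<R$. Iterating,
$$z_1\le8+3L^2\,2^{-(R-1)}\le9.$$
Finally apply (8) with $r=0$. Since $\rho_J\ge0$ and $aH_0/K\ge1/6$, we get $u\le18+2\log9$. This proves part 1.

**Proof of part 2.** By part 1, we may assume that $K<L^3$. Take $J=(j)$ and $i\ne j$, and fix a problem in the support of $P_{(j,i)}$. Its best arm is $i$. We bound the probability of $A_J$ on this problem.

Let $\tau$ be the minimum of $T$ and the first stage at which $N_j\ge T/4$. Let $A'=\{N_i(\tau)>3T/4\}$. The event $A'$ holds whenever fewer than $T/4$ of the first $T$ pulls are suboptimal. By (6), $\mathbb P(A'^c)\le12\epsilon L^3$.

For $k\ne i$, consider the alternative in which $\mu_k$ is raised to $\mu_i+\Delta_k/L$. Its positive gaps are at least $a/L^2$, so its expected regret is at most $3L^3K/a$. The event $A'$ therefore has probability at most $4\epsilon L^5$ in the alternative. Part 1 of Lemma 4 gives
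$$\Delta_k^2\,\mathbb EO_k(\tau)\ge2L-C\log L.$$

Let $H=\sum_{k\ne i}1/\Delta_k\le(K+L)/a$. By the last display, (6) and Definition 1,
$$\mathbb ER_\tau\ge(2L-C\log L)H-\frac{6K}a,\qquad\mathbb ER_T\le2LH+\frac1a .$$
Hence $\mathbb E[R_T-R_\tau]\le C(K+L)\log(L)/a$. On $A_J$ we have $R_T-R_\tau\ge x(T/4-1)\ge xT/5$. It follows that
$$\mathbb P(A_J)\le\delta:=C\epsilon L\,(1+L/K)\log L .$$

This holds on the whole support of $P_{(j,i)}$, so (7) applies with this $\delta$. Also $\mathbb E_JR_T\le cH_0+1/a\le(c+3)H_0$. Therefore
$$c\ge2L-\log L-2\log(1+L/K)-2\log\log L-C.$$
The result follows from $1+L/K\le2L/\min\{K,L\}$. ∎

## B UPPER BOUND PROOFS

### B.1 Generalities

In Lemmas 5 and 6, $S_s$ is the sum of the first $s$ terms of an i.i.d. centered 1-sub-Gaussian sequence. For $\lambda>0$, the process $e^{\lambda S_s-\lambda^2s/2}$ is a nonnegative supermartingale. Ville's inequality gives
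$$\mathbb P\{\exists s\ge1:\ \lambda S_s-\lambda^2s/2\ge z\}\le e^{-z}. \tag{9}$$

#### B.1.1 A Boundary Crossing Inequality

The next lemma is a peeling argument in the spirit of the maximal inequality of Degenne et al. [2018]. It also controls the depth $x$ of the crossing. Let $\omega(y)=\min\{y^{-1/2},y^{-3}\}$.

**Lemma 5.** For all real $\ell\ge1$, $n>0$ and $x>0$,
$$\mathbb P\Big\{\exists s\ge n/2:\ S_s\ge\sqrt{\ell(2s+n)}+xs\Big\}\le C\sqrt\ell\,e^{-\ell}\,\omega(x\ell\sqrt n).$$

*Proof.* Let $y=x\ell\sqrt n$. For $j\in\mathbb Z$, let $u_j=e^{j/\sqrt\ell}$ and $\lambda_j=u_j/\sqrt n$.

Suppose that the crossing occurs at $s$, and put $v=s+n/2\le2s$. Choose $j$ such that $\lambda_j=\theta\sqrt{2\ell/v}$ with $\theta\in(e^{-1/\sqrt\ell},1]$. Then $\ell(1-\theta)^2\le1$ and $s\ge v/2\ge e^{-2}\ell/\lambda_j^2$. Consequently
$$\lambda_jS_s-\frac{\lambda_j^2s}2\ge\ell(2\theta-\theta^2)+\frac{\lambda_j^2n}4+\lambda_jxs\ge\ell-1+\frac{u_j^2}4+\frac y{e^2u_j}.$$
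By (9) and a union bound, the probability of a crossing is at most
$$e^{1-\ell}\sum_{j\in\mathbb Z}\exp\Big(-\frac{u_j^2}4-\frac y{e^2u_j}\Big).$$

For $p\in\{1/2,3\}$ and $z>0$ we have $e^{-z}\le Cz^{-p}$. Each interval $[e^k,e^{k+1})$ contains at most $2\sqrt\ell$ of the points $u_j$. So the sum is at most
$$C\sqrt\ell\,y^{-p}\sum_{k\in\mathbb Z}e^{kp}\exp(-e^{2k}/4)\le C\sqrt\ell\,y^{-p}.\qquad∎$$

#### B.1.2 A Renewal Bound

**Lemma 6.** Let $b,\Delta>0$. Let $\sigma$ be the supremum of $s-g$ over the integers $0\le g<s$ such that
$$s\Delta-S_s\le\sqrt{b(2s+g+1)}, \tag{10}$$
with $\sigma=0$ if there are none. Then $\mathbb E\sigma\le(2b+36)/\Delta^2+3/2$.

*Proof.* Let $W_s=s\Delta/2-S_s$ and $h=b/\Delta+\Delta/4$. The right side of (10) is at most $b/\Delta+\Delta(2s+g+1)/4$. So (10) implies
$$W_s\le h+g\Delta/4.$$

Let $\tau=\min\{s:W_s>h\}$. The inequality of Lorden [1970] states that a random walk with i.i.d. increments $\xi$ of positive mean overshoots any level $h\ge0$ by at most $\mathbb E\xi_+^2/\mathbb E\xi$ in expectation. Here $\mathbb E\xi=\Delta/2$ and $\mathbb E\xi^2\le1+\Delta^2/4$. Wald's identity then gives
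$$\mathbb E\tau\le\frac{2h}\Delta+\frac4{\Delta^2}+1=\frac{2b+4}{\Delta^2}+\frac32 .$$

Let $\rho$ be the supremum of the integers $u\ge1$ such that $S_{\tau+u}-S_\tau>u\Delta/4$, or $0$ if there are none. By the strong Markov property and (9) with $\lambda=\Delta/4$, we have $\mathbb P(\rho\ge k)\le e^{-k\Delta^2/32}$. Hence $\mathbb E\rho\le32/\Delta^2$.

Suppose that (10) holds with $s-g>\tau$, and let $u=s-\tau>g$. Then $W_s-W_\tau<u\Delta/4$, that is, $S_{\tau+u}-S_\tau>u\Delta/4$. Thus $s\le\tau+\rho$. In all cases $\sigma\le\tau+\rho$. ∎

#### B.1.3 Proof of Lemma 2

Let $S_{i,s}$ be the centered sum of the first $s$ samples of arm $i$ delivered to Algorithm 1, and let $Y_s=-S_{1,s}$. We condition on the schedule throughout. This makes $\ell_t$ and $n_t$ deterministic and does not change the law of these random walks.

**The index of the best arm.** Define
$$D_t=\sup_{s\ge n_t}\frac1s\Big(Y_s-\sqrt{\ell_t(2s+n_t)}\Big)_+ .$$
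For $t>K$ we have $s_1(t)\ge n_t$. Since $\sqrt{\ell+1}-\sqrt\ell\ge1/(2\sqrt{2\ell})$ for $\ell\ge1$,
$$U_1(t)\ge\mu_1-D_t+\frac1{2\sqrt{\ell_ts_1(t)}}. \tag{11}$$

Fix an arm $i\ge2$ and write $\Delta=\Delta_i$. For an integer $r\ge1$, let $E_r$ be the crossing event of Lemma 5 for the walk $Y$, with parameters
$$\ell=r,\qquad n=\frac1{r^2\Delta^2},\qquad x=\frac\Delta{2r}.$$
Then $x\ell\sqrt n=1/(2r)$, so $\mathbb P(E_r)\le Cre^{-r}$. We claim that, for $t>K$,
$$D_t\le\Delta/2\ \text{ and }\ U_1(t)<\mu_1-\Delta/\ell_t\quad\Longrightarrow\quad E_{\lfloor\ell_t\rfloor}\text{ holds}. \tag{12}$$

To see this, let $r=\lfloor\ell_t\rfloor$ and $s=s_1(t)$. By (11), the two conditions force $s>1/(\ell_t\Delta^2)\ge1/(2r\Delta^2)$. For the value of $n$ above, this gives $s\ge n/2$ and $r(2s+n)\le2(r+1)s$. The second condition then yields
$$Y_s>\sqrt{2(\ell_t+1)s}+\frac{s\Delta}{\ell_t}\ge\sqrt{r(2s+n)}+\frac{s\Delta}{2r},$$
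which proves (12).

**Four kinds of pulls.** Consider a pull of arm $i$ at a stage $t>K$. Write $s=s_i(t)$, $g=G_i(t)$ and $\ell=\ell_t$. We have $U_i(t)\ge U_1(t)$ and $g+1\le s$. Different pulls of arm $i$ have different values of $s$, and different values of $s-g=N_i(t-1)\ge1$. We assign the pull to the first of the following cases that applies.

*(a) $D_t>\Delta/2$.* The regret of the pull is at most $2D_t\mathbf 1\{D_t>\Delta_2/2\}$. We treat these pulls below, for all arms together.

*(b) $s\Delta^2>100\ell$.* The bonus of arm $i$ is at most $\sqrt{6\ell/s}<\Delta/4$. By (11), $U_i(t)\ge\mu_i+\Delta/2$. Hence $S_{i,s}\ge s\Delta/4$. The expected number of such pulls is at most $\sum_{s\ge1}e^{-s\Delta^2/32}\le32/\Delta^2$.

*(c) $E_{\lfloor\ell\rfloor}$ holds.* Since (b) fails, $s\le200\lfloor\ell\rfloor/\Delta^2$. The expected number of such pulls is at most $200\Delta^{-2}\sum_{r\ge1}r\,\mathbb P(E_r)\le C/\Delta^2$.

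*(d) All other pulls.* By (12), $U_i(t)\ge\mu_1-\Delta/\ell$. Since (b) fails,
$$\frac{s\Delta}\ell\le10\sqrt{s/\ell}\le\sqrt{50/\ell}\,\sqrt{2s+g+1}.$$
Using $\ell\ge1$, we obtain
$$s\Delta-S_{i,s}\le\big(\sqrt{\ell+1}+\sqrt{50/\ell}\big)\sqrt{2s+g+1}\le\sqrt{(\bar\ell+71)(2s+g+1)}.$$
By Lemma 6, the expected number of such pulls is at most $(2\bar\ell+178)/\Delta^2+3/2$.

The initial pull of arm $i$ and its pulls of kinds (b), (c) and (d) therefore cost at most $(2\bar\ell+C)/\Delta_i+3\Delta_i$ in expectation.

**The cost of case (a).** Lemma 5 gives $\mathbb P(D_t>x)\le C\sqrt{\ell_t}\,e^{-\ell_t}\omega(x\ell_t\sqrt{n_t})$. Let $x_0=\Delta_2/2$ and $y_0=x_0\ell_t\sqrt{n_t}$. Then
$$
\begin{aligned}
\mathbb E[D_t\mathbf 1\{D_t>x_0\}]&=x_0\,\mathbb P(D_t>x_0)+\int_{x_0}^\infty\mathbb P(D_t>x)\,dx\\
&\le\frac{Ce^{-\ell_t}}{\sqrt{\ell_tn_t}}\Big(y_0\,\omega(y_0)+\int_{y_0}^\infty\omega(y)\,dy\Big)\le\frac{Ce^{-\ell_t}}{\sqrt{\ell_tn_t}}\min\{1,y_0^{-2}\}.
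\end{aligned}
$$
There is only one pull per stage. Summing over $t$ and averaging over the schedule bounds the total cost of case (a) by $C\mathcal E$. ∎

### B.2 Passive Setting: Proof of Theorem 3

The schedule does not depend on any sample, so Lemma 2 applies. The level $\ell=L-\frac32\log L+1$ satisfies $\ell\ge\max\{1,L/2\}$ and $e^{-\ell}\le qL^{3/2}$.

For each $n\ge1$, the expected number of stages with $n_t=n$ is $1/(\epsilon p^{(1)})\le1/q$. Comparing a decreasing series with an integral gives
$$\mathcal E\le\frac{e^{-\ell}}{q\sqrt\ell}\int_0^\infty\frac1{\sqrt v}\min\Big\{1,\frac1{\Delta_2^2\ell^2v}\Big\}dv=\frac{4e^{-\ell}}{q\,\ell^{3/2}\Delta_2}\le\frac C{\Delta_2}.\qquad∎$$

### B.3 Active Setting

We draw in advance two independent arrays of samples, one for the scout and one for Algorithm 1. Both are independent of the arrival times of the free observations. This does not change the law of the process.

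The scout's sequence of selections is a function of its own array. The schedule is a function of that array and of the arrival times, so Lemma 2 applies.

#### B.3.1 The Scout: Proof of Lemma 3

Define
$$Z=\max_{n\le s<2n}\sqrt s\,(\mu_1-\tilde\mu_{1,s}),\qquad\kappa=\max\{1,\lceil2Z\rceil\}.$$
For $z>0$, inequality (9) with $\lambda=z/(2\sqrt n)$ gives $\mathbb P(Z\ge z)\le e^{-z^2/4}$. Hence $\mathbb E[\kappa^22^\kappa]\le C$.

Call $r\in I_n$ *marked* if $\kappa_{r+1}=\kappa$. For a marked $r$, the score of arm 1 in step $r+1$ is at least
$$\mu_1+\frac{\kappa-Z}{\sqrt{V_1(r)}}\ge\mu_1+\frac1{\sqrt{8n}} .$$
We count the marked values of $r$ according to the arm selected in step $r+1$. Arm 1 is selected for at most $n$ of them.

If an arm $j\ge2$ is selected, then $s=V_j(r)\ge1$ satisfies
$$\tilde\mu_{j,s}+\frac\kappa{\sqrt s}\ge\mu_j+d_j,\qquad\text{where } d_j=\Delta_j+\frac1{\sqrt{8n}} .$$
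Each value of $s$ is used at most once. So arm $j$ is selected for at most $4\kappa^2/d_j^2+B_j$ marked values, where
$$B_j=\#\{s\ge1:\tilde\mu_{j,s}\ge\mu_j+d_j/2\}.$$
The variable $B_j$ is independent of $\kappa$, and $\mathbb EB_j\le\sum_{s\ge1}e^{-sd_j^2/8}\le8/d_j^2$.

The set $I_n$ is an interval of integers, and any $2^\kappa$ consecutive integers in it include a marked one. Therefore
$$|I_n|\le2^\kappa\Big(1+n+\sum_{j\ge2}\Big(\frac{4\kappa^2}{d_j^2}+B_j\Big)\Big).$$
Taking expectations and using $d_j^{-2}\le\min\{8n,\Delta_j^{-2}\}$ completes the proof. ∎

#### B.3.2 Proof of Theorem 4

Let $\phi(z)=z-\frac12\log z$, so that $\ell_t=\phi(L_t)$. Since $M_t\le t-1$, we have $L_t\ge1$. On $[1,\infty)$, the function $\phi$ is increasing and 1-Lipschitz, and $\phi(z)\ge\max\{1,z/2\}$. Let $t_k$ be the stage of the $k$-th free observation.

**The largest level.** Let $\gamma=\sup_kt_k/k$. If $M_t=k-1$, then $t\le t_k$. So for all $t\le T$,
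$$\frac t{M_t+1}\le\min\{T,\gamma\}\le\min\{T,1/\epsilon\}\max\{1,\epsilon\gamma\}.$$
The averages $t_k/k$ form a nonnegative reverse martingale with mean $1/\epsilon$. Doob's inequality gives $\mathbb P(\epsilon\gamma>z)\le1/z$, and hence $\mathbb E\log\max\{1,\epsilon\gamma\}\le1$. It follows that
$$\mathbb E\bar\ell\le\phi(L)+1=L-\tfrac12\log L+1. \tag{13}$$

**From stages to scout steps.** The level is chosen so that
$$\frac{e^{-\ell_t}}{\sqrt{\ell_t}}\le\sqrt2\,e^{-L_t}\le\frac{M_t+1}t .$$
At the stages with $M_t=0$ we have $n_t=1$ and $\ell_t\ge\frac12\log(et)$. Their contribution to $\mathcal E$ is at most
$$\sum_{t\ge1}\frac1t\min\Big\{1,\frac4{\Delta_2^2\log^2(et)}\Big\}\le1+\int_0^\infty\min\Big\{1,\frac4{\Delta_2^2z^2}\Big\}dz=1+\frac4{\Delta_2}.$$

Let $\psi(n)=n^{-1/2}\min\{1,1/(n\Delta_2^2)\}$, a decreasing function. At a stage with $M_t=k-1\ge1$, we have $n_t=1+V_1(\lfloor(k-1)/2\rfloor)$, and the summand of $\mathcal E$ is at most $(k/t)\,\psi(n_t)$.

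For $k\ge2$, the negative binomial identity $\mathbb E[(k-1)/(t_k-1)]=\epsilon$ gives
$$\sum_{t\ge1}\frac kt\,\mathbb P(M_t=k-1)=\frac k\epsilon\,\mathbb E\frac1{t_k}\le\frac k{k-1}\le2 .$$
The sequence $V_1$ is independent of the arrival times, and each $r$ equals $\lfloor(k-1)/2\rfloor$ for at most two values of $k$. Hence
$$\mathcal E\le1+\frac4{\Delta_2}+4\,\mathbb E\sum_{r\ge0}\psi\big(1+V_1(r)\big). \tag{14}$$

**Putting everything together.** The terms with $r<K$ contribute at most $K$ to the last sum. Every $r\ge K$ belongs to one of the sets $I_{2^m}$, $m\ge0$. By Lemma 3,
$$\mathbb E\sum_{r\ge K}\psi\big(1+V_1(r)\big)\le C\sum_{m\ge0}\psi(2^m)\Big(2^m+\sum_{j\ge2}\min\{2^m,\Delta_j^{-2}\}\Big).$$

We have $2^m\psi(2^m)=2^{-m/2}\min\{2^m,\Delta_2^{-2}\}$ and $\psi(2^m)\le2^{-m/2}$. For every $\Delta>0$, splitting the sum at $2^m=\Delta^{-2}$ into two geometric series gives
$$\sum_{m\ge0}2^{-m/2}\min\{2^m,\Delta^{-2}\}\le C/\Delta.$$
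Substituting into (14), and using $K\le\sum_{j\ge2}(\Delta_j+1/\Delta_j)$, we obtain
$$\mathcal E\le CK+C\sum_{j\ge2}\frac1{\Delta_j}\le C\sum_{j\ge2}\Big(\frac1{\Delta_j}+\Delta_j\Big).$$
Together with (13) and Lemma 2, this proves Theorem 4. ∎
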